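\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\textup{vert}}
\newcommand{\xc}{\textup{xc}}
\newcommand{\conv}{\textup{conv}}
\newcommand{\aff}{\textup{aff}}
\newcommand{\forb}{\textup{forb}}
\newcommand{\mom}{\textup{MOM}}
\newcommand{\unit}{\mathbf{1}}

\title{The cost of forbidding a few vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how complicated a polytope can become when a few of its vertices are removed. Removing one vertex from a polytope with $f$ facets yields $2^{\Theta(f^2)}$ facets in the worst case, and $\Theta(f^{\lfloor (d-1)^2/4\rfloor})$ facets in every fixed dimension $d\geq 3$. The worst-case extension complexity is $\Theta(f^2)$ for one vertex, and $f^{k+1}$ up to a polylogarithmic factor for any fixed number $k$ of vertices. For 0-1 polytopes in $\RR^n$, removing a set $X$ of vertices can multiply the extension complexity by $n^{1-o(1)}|X|$. Hence the general disjunctive formulations of Angulo, Ahmed, Dey, and Kaibel are essentially optimal.
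\end{abstract}

\section{Introduction}

For a polytope $P$ with vertex set $\VV(P)$ and a set $X\subseteq\VV(P)$, let $\forb(P,X):=\conv(\VV(P)\setminus X)$. The extension complexity $\xc(P)$ is the least number of inequalities describing a polyhedron that has $P$ as a linear image. We write $\unit$ for the all-ones vector and $\unit_i$ for the $i$-th unit vector.

Angulo, Ahmed, Dey, and Kaibel \cite{AADK} introduced $\forb(P,X)$ and described it by covering the remaining vertices with faces of $P$ that avoid $X$. For nonempty $X$, their Propositions 6, 15, and 17 give
\begin{align}
\xc(\forb(P,X))&\leq f^{|X|+1} &&\text{if $P$ has $f$ facets},\label{upgen}\\
\xc(\forb(P,X))&\leq n|X|(\xc(P)+1) &&\text{if $P\subseteq\RR^n$ is a 0-1 polytope}.\label{upbin}
\end{align}
They also show that removing one vertex can produce about $2^{\sqrt f}$ facets.

These formulations spend a full copy of $P$ on each face in the cover, although the faces overlap heavily and only a few vertices have been lost. One might expect a local change to admit a much cheaper repair. This suggests the following question: \emph{in terms of the size of $P$, how large can $\forb(P,X)$ really be when $X$ is small?} Our answer goes through a notion of Balas \cite{Balas}.

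\begin{definition}
Let $R$ be a polytope described by $m$ inequalities and any number of equations. Let $G_1,\ldots,G_k$ be nonempty finite sets of affine functions that are nonnegative on $R$. Then
$$D=\{y\in R\mid \text{for each $i$, some $g\in G_i$ vanishes at $y$}\}$$
is a facial disjunctive set with $k$ disjunctions and size $m+\sum_i|G_i|$.
\end{definition}

The proof of (\ref{upgen}) writes $\forb(P,X)$ as the convex hull of such a set with $|X|$ disjunctions. Our results are as follows.

\begin{itemize}
\item Section~\ref{general} opens with a converse: $k$ forbidden vertices can simulate any $k$ facial disjunctions. With the same construction we determine the order of the number of facets created by removing one vertex, and we show that the exponent in (\ref{upgen}) is exact for every fixed $|X|$.
\item Section~\ref{binary} shows that (\ref{upbin}) is tight up to a factor $n^{o(1)}$, both for a single vertex and for $|X|=\Theta(n^\ell)$ with any fixed integer $\ell\geq1$.
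\item Section~\ref{app} records consequences for $k$-best solutions, all-different polytopes, and integral polytopes.
\end{itemize}

Table~\ref{summary} collects the bounds. None of them relies on a complexity assumption.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l}
$P$ & $|X|$ & Measure of $\forb(P,X)$ & Worst case\\ \hline
$f$ facets & $1$ & facets & $2^{\Theta(f^2)}$ (Thm.~\ref{facets})\\
$f$ facets, fixed dim.\ $d\geq3$ & $1$ & facets & $\Theta(f^{\lfloor (d-1)^2/4\rfloor})$ (Thm.~\ref{fixed})\\
$f$ facets & $1$ & $\xc$ & $\Theta(f^2)$ (Prop.~\ref{square})\\
$f$ facets & fixed $k$ & $\xc$ & $f^{k+1}/(\log f)^{\mathcal O(1)}$ (Thm.~\ref{xck})\\
0-1, in $\RR^n$ & $\Theta(n^\ell)$ & $\xc$ divided by $\xc(P)$ & $n^{1-o(1)}|X|$ (Thm.~\ref{xc01})
\end{tabular}
\caption{The cost of removing $X$ from $P$.}\label{summary}
\end{table}

We use the following standard facts throughout. Part (a) is from \cite{Balas}, and parts (b) and (c) follow from the factorization theorem of \cite{Yan}.

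\begin{lemma}\label{tools}
Let $P,P_1,\ldots,P_k$ be nonempty polytopes with $\dim P\geq1$.
\begin{itemize}
\item[(a)] $\xc(\conv(\cup_iP_i))\leq\sum_i(\xc(P_i)+1)$.
\item[(b)] If the affine functions $g_i$ are nonnegative on $P$ and $v_j\in P$, then the matrix $(g_i(v_j))$ has nonnegative rank at most $\xc(P)$. Equality holds for the slack matrix of facets against vertices.
\item[(c)] Extension complexity does not increase when passing to a face or an affine image, is invariant under projective equivalence, and is attained by a bounded extension.
\end{itemize}
\end{lemma}

\section{General polytopes}\label{general}

Our examples arise from unbounded polyhedra whose extreme rays become the forbidden vertices. Disjunctions are encoded by concave penalties, an idea that goes back to Raghavachari \cite{Rag}.

\begin{lemma}\label{gadget}
Let $R$ be a nonempty polytope described by $m$ inequalities and any number of equations. Let $G_1,\ldots,G_k$ be nonempty finite sets of affine functions, put $\varphi_i:=\min_{g\in G_i}g$, and let
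$$Q:=\{(y,\mu)\in R\times\RR^k\mid \mu_i\leq\varphi_i(y),\ i=1,\ldots,k\}.$$
\begin{itemize}
\item[(a)] Every vertex of $Q$ satisfies $\mu=\varphi(y)$, and $(y,\varphi(y))$ is a vertex of $Q$ for every $y\in\VV(R)$.
\item[(b)] There are a polytope $P$ of dimension $\dim R+k$ with at most $m+\sum_i|G_i|+1$ facets and a set $X$ of $k$ vertices of $P$ such that $\forb(P,X)$ is projectively equivalent to $\conv(\VV(Q))$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\mu_i<\varphi_i(y)$, then $\mu_i$ can be moved in both directions within $Q$. If $y\in\VV(R)$, then the points of $Q$ above $y$ form a face, which is an orthant with apex $(y,\varphi(y))$. This proves (a).

For (b), homogenize the constraints of $Q$ with a new variable $y_0\geq0$. Since $R$ is bounded, we obtain a pointed cone whose extreme rays are generated by $(1,q)$ for $q\in\VV(Q)$ and by $(0,0,-\unit_i)$ for $i=1,\ldots,k$. For large $C$, the function $Cy_0-\sum_i\mu_i$ is positive on all these generators. Let $P$ be the section of the cone on which this function equals $1$, and let $X$ consist of the $k$ vertices with $y_0=0$. Then $\forb(P,X)$ and $\{1\}\times\conv(\VV(Q))$ are bounded sections of the same cone.
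\end{proof}

\begin{theorem}\label{converse}
Let $D$ be a nonempty facial disjunctive set with $k$ disjunctions and size $N$. There are a polytope $P$ with at most $N+1$ facets and a set $X$ of $k$ vertices such that a face of $\forb(P,X)$ is projectively equivalent to $\conv(D)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{gadget} to the data of $D$. Since $\varphi\geq0$ on $R$, the inequality $\sum_i\mu_i\geq0$ is valid for $\conv(\VV(Q))$, and the vertices at which it is tight lie in $D\times\{0\}$. They include $(y,0)$ for all $y\in D\cap\VV(R)$. As $D$ is a union of faces of $R$, the inequality defines the face $\conv(D)\times\{0\}$.
\end{proof}

\subsection{Number of facets}

Take $k=1$ and $\varphi=\varphi_1$ in Lemma~\ref{gadget}. Call an affine function $a$ on $R$ an \emph{extreme minorant} of $\varphi$ if $a\leq\varphi$ on $R$ and the contact set $\{y\in R\mid a(y)=\varphi(y)\}$ affinely spans $\aff(R)$.

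\begin{lemma}\label{minorants}
If $\varphi$ has $N\geq2$ distinct extreme minorants, then $\forb(P,X)$ has at least $N$ facets.
\end{lemma}
\begin{proof}
Let $a$ be an extreme minorant. By Lemma~\ref{gadget}(a), the inequality $\mu\geq a(y)$ is valid for $\conv(\VV(Q))$. The contact set is the union of the faces $\{y\in R\mid g(y)=a(y)\}$ for $g\in G_1$, so the vertices of $R$ in it span $\aff(R)$. Hence the inequality defines a face whose affine hull is the graph of $a$ over $\aff(R)$. Since there are at least two such graphs, $\conv(\VV(Q))$ has dimension $\dim R+1$, and these faces are distinct facets.
\end{proof}

We also need a polyhedron with few facets and a long two-dimensional shadow. Such polyhedra are known from the deformed products of Amenta and Ziegler \cite{AZ}. We derive the form we need from a base-$b$ version of the sawtooth expansion of $s^2$ used by Yarotsky \cite{Yar}.

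Let $I_M$ be the piecewise linear interpolant of $s^2$ on $[0,1]$ with nodes $0,1/M,\ldots,1$. Its $M$ affine pieces $\tau+\sigma s$ satisfy $-1\leq\tau\leq0$ and $0<\sigma<2$.

\begin{lemma}\label{saw}
Let $m\geq1$ and $b\geq2$ be integers, and let $M=b^m$. There is a function $\psi:\RR\times\RR^{2m-2}\to\RR$, the maximum of at most $m(b+1)$ affine functions, with the following property. For each $s\in[0,1]$, the function $\psi(s,\cdot)$ has a unique minimizer $u(s)$, and $\psi(s,u(s))=I_M(s)$. Moreover, $u(s)$ is affine between consecutive nodes.
\end{lemma}
\begin{proof}
The last assertion follows from the others by convexity of $\psi$. For $m=1$, take the maximum of the pieces of $I_b$. For $m>1$, let $\psi'$ be the function for $m-1$, put $M':=M/b$, and define
\begin{align*}
\chi(x,s')&:=\max_{i=0,\ldots,b}\{2ix-i^2+(i\bmod 2)(1-2s')\},\\
\psi(s,(s',u',\theta))&:=\frac{2}{b^2}\max\{\psi'(s',u')+\theta,\ \chi(bs,s')-\theta\}.
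\end{align*}
This adds two variables and $b+1$ affine functions. The minimum over $\theta$ is attained at a unique point and equals $(\psi'+\chi)/b^2$.

Fix $s\in[0,1]$. The number $bs$ lies between an even and an odd element of $\{0,\ldots,b\}$, at distances $\delta$ and $1-\delta$ from them. Maximizing separately over even and odd $i$ gives
$$\chi(bs,s')=b^2s^2-\delta^2+2\max\{0,\delta-s'\}.$$
The function $\gamma(s'):=\inf_{u'}\psi'(s',u')$ is convex on $\RR$ and agrees with $I_{M'}$ on $[0,1]$. Its right derivative at $\delta$ is therefore positive, and its left derivative is less than $2$. So $\gamma(s')+2\max\{0,\delta-s'\}$ is minimized only at $s'=\delta$, and by induction the minimizer of $\psi(s,\cdot)$ exists and is unique.

To compute the minimum, write $I_M(s)=s^2+\kappa(Ms)/M^2$, where $\kappa$ is the even, $1$-periodic function equal to $x(1-x)$ on $[0,1]$. Since $M'\delta\equiv\pm Ms\pmod 1$, the minimum is
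$$\frac{I_{M'}(\delta)+b^2s^2-\delta^2}{b^2}=s^2+\frac{\kappa(M'\delta)}{M^2}=I_M(s).\qedhere$$
\end{proof}

The next result says that, up to the constant in the exponent, removing one vertex is as bad as removing an arbitrary set. The idea is to let $n$ different faces share one copy of $\psi$.

\begin{theorem}\label{facets}
If $P$ has $f$ facets, then $\forb(P,X)$ has at most $2^{f^2}$ facets for every $X$. Conversely, for each $n\geq1$ there are a polytope $P$ with at most $10n+1$ facets and a vertex $v$ such that $\forb(P,\{v\})$ has at least $2^{n^2}$ facets.
\end{theorem}
\begin{proof}
A polytope with $f$ facets has at most $2^f$ vertices and dimension at most $f$. Each facet of $\forb(P,X)$ is affinely spanned by at most $f$ of these vertices, which gives the upper bound.

For the lower bound, take $\psi$ from Lemma~\ref{saw} with $m=n$ and $b=2$, and let $B\subseteq\RR^{2n-2}$ be a box containing all $u(s)$. Let $R$ be the set of points $(\lambda,x,s,u,w)$ such that
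$$\sum_{t=0}^n\lambda_t=1,\quad \sum_{t=0}^nx_t=s,\quad 0\leq x_t\leq\lambda_t\ \ (0\leq t\leq n),\quad u\in B,\quad \psi(s,u)\leq w\leq1.$$
This is a polytope described by at most $(2n+2)+(4n-4)+3n+1=9n-1$ inequalities. Let $G_1$ consist of $g_0:=1-\lambda_0$ and $g_t:=w+2(1-\lambda_t)$ for $t=1,\ldots,n$. Lemma~\ref{gadget} yields a polytope with at most $10n+1$ facets.

For each $t=1,\ldots,n$, choose one of the $2^n$ pieces $\tau_t+\sigma_ts$ of $I_{2^n}$. We claim that
$$a:=\sum_{t=1}^n(\tau_t\lambda_t+\sigma_tx_t)$$
is an extreme minorant. Each piece is at most $1$ on $[0,1]$, so the $t$-th summand is at most $\lambda_t$ on $R$. Hence $a\leq g_0$. Since $x_t\leq s\leq 1$ and $w\geq I_{2^n}(s)$, we also have
$$\tau_t\lambda_t+\sigma_tx_t\leq\tau_t+\sigma_ts+(1-\lambda_t)\leq w+(1-\lambda_t).$$
The other summands add up to at most $1-\lambda_t$, so $a\leq g_t$.

The contact set contains the face $\lambda_0=1$ of $R$. For each $t\geq1$, it also contains the points with $\lambda_t=1$, $u=u(s)$, and $w=I_{2^n}(s)$, where $s$ ranges over the interval of the chosen piece. Consider an affine function vanishing at all these points. After eliminating $\lambda_0$ and $x_0$, it has the form $c(s,u,w)+\sum_{t\geq1}(\alpha_t\lambda_t+\beta_tx_t)$. Every value that $(s,u,w)$ takes on $R$ is taken on the face $\lambda_0=1$, so $c$ vanishes on $R$. Then $\alpha_t+\beta_ts$ vanishes on an interval, so $\alpha_t=\beta_t=0$. Thus the function vanishes on $R$, which proves the claim.

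The restriction of $a$ to the face $\lambda_t=1$ determines the $t$-th piece. So there are $2^{n^2}$ distinct extreme minorants, and Lemma~\ref{minorants} applies.
\end{proof}

In fixed dimension $d$, the polars of the dwarfed polytopes of Avis, Bremner, and Seidel \cite{ABS}, from which the example in \cite{AADK} is drawn, give at most order $f^{\lfloor d/2\rfloor}$ facets. The true exponent is quadratic in $d$. To show this, we place several copies of $\psi$ on the boundary of one polytope and flatten them so that they do not interfere. A similar flattening of two cones appears in \cite[Section 6]{CDF}.

\begin{theorem}\label{fixed}
Fix $d\geq3$. The maximum number of facets of $\forb(P,\{v\})$, over all $d$-dimensional polytopes $P$ with at most $f$ facets and all $v\in\VV(P)$, is $\Theta(f^{\lfloor(d-1)^2/4\rfloor})$.
\end{theorem}
\begin{proof}
Put $m:=\lfloor(d-1)/2\rfloor$, so that the exponent equals $m\lfloor d/2\rfloor$.

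We start with the upper bound. If $\forb(P,\{v\})$ has dimension $d-1$, it is a facet of $P$ and has fewer than $f$ facets. Otherwise, at most $f$ of its facet inequalities are valid for $P$. Any other one, say $c^\top x\geq\theta$, is violated by $v$ and by no other vertex. A vertex with $c^\top x=\theta$ has a neighbor in $P$ of smaller value, and this neighbor must be $v$. So the facet is a $(d-1)$-dimensional face of the convex hull of the neighbors of $v$. The upper bound theorem \cite{McM}, applied to the vertex figure, shows that $v$ has $\mathcal O(f^m)$ neighbors. A second application bounds the number of such faces by $\mathcal O(f^{m\lfloor d/2\rfloor})$.

For the lower bound, let $b\geq4$ and take $\psi$ from Lemma~\ref{saw}. If $d$ is even, append one more coordinate to $u$ and add its absolute value to $\psi$. This doubles the number of affine functions and preserves the other properties. In either case,
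$$E:=\{(s,u,w)\mid w\geq\psi(s,u)\}$$
is a polyhedron in $\RR^{d-1}$ with $\mathcal O(b)$ facets. Let $\tau+\sigma s$ be a piece of $I_{b^m}$ other than the first and the last. Since $\inf_u\psi(s,u)$ is convex on $\RR$, Lemma~\ref{saw} shows that $w-\tau-\sigma s$ is nonnegative on $E$ and vanishes exactly on a segment along which $s$ is not constant. Call these $b^m-2$ segments the \emph{marked faces} of $E$. Let also $E_0:=\{(u,w)\in\RR^{d-2}\times\RR\mid w\geq\|u\|_\infty\}$. Its only marked face is the apex, which is exposed by $w$.

Take a full-dimensional simplex in $\RR^{d-1}$. Partition its $d$ vertices into $\lfloor d/2\rfloor$ pairs and, if $d$ is odd, one singleton. For each class $T$, let $h_T$ be the affine function that is $0$ on $T$ and $1$ at all other vertices. Complete it to a system of affine coordinates, $(s_T,u_T,h_T)$ for a pair and $(u_T,h_T)$ for a singleton, in which $\aff(T)=\{u_T=0,\ h_T=0\}$. For $0<\varepsilon\leq1$, define
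$$\begin{array}{lll}
\pi_T:=(s_T,\ u_T/\varepsilon,\ h_T/\varepsilon^2),& E_T:=E&\text{for a pair},\\
\pi_T:=(u_T/\varepsilon,\ h_T/\varepsilon^2),& E_T:=E_0&\text{for a singleton}.
\end{array}$$
As $\varepsilon\to0$, the affine map $\pi_T^{-1}$ converges to the parametrization of $\aff(T)$ by $s$, or to a constant map if $T$ is a singleton.

Let $Z$ be the finite set of all points $\pi_T^{-1}(p)$, where $T$ is a class and $p$ is a vertex of a marked face of $E_T$. Let $B$ be a box containing $Z$ for all $\varepsilon$, and set
$$R:=B\cap\bigcap_T\pi_T^{-1}(E_T),\qquad G_1:=\{h_T/\varepsilon^2\mid T\text{ a class}\}.$$
If $z\in Z$ comes from $T$ and $T'\neq T$, then $h_{T'}(z)\to1$. So the last coordinate of $\pi_{T'}(z)$ grows like $\varepsilon^{-2}$, while the others are $\mathcal O(\varepsilon^{-1})$. Since $\psi$ and $\|\cdot\|_\infty$ are Lipschitz, we have $Z\subseteq R$ for small $\varepsilon$.

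Now choose a marked face $F_T$ of each $E_T$. Their vertices give $d$ points of $Z$, which converge to $d$ affinely independent points. For small $\varepsilon$, there is thus a unique affine function $a$ such that $w-a\circ\pi_T^{-1}$ vanishes on $F_T$ for every $T$. The prescribed values of $a$ do not depend on $\varepsilon$, so $a$ converges as $\varepsilon\to0$. For a pair, the limit of $a\circ\pi_T^{-1}$ depends on $s$ only and equals $w$ on $F_T$, so it is the piece $\tau+\sigma s$ that defines $F_T$. For a singleton, the limit is $0$.

Hence $w-a\circ\pi_T^{-1}$ vanishes on $F_T$ and converges to a function exposing $F_T$. As $F_T$ is bounded, $E_T$ is pointed, and this limit is positive at all other vertices of $E_T$ and strictly increasing along its extreme rays. For small $\varepsilon$, the function $w-a\circ\pi_T^{-1}$ is therefore nonnegative on $E_T$ and vanishes there only on $F_T$. It follows that $a\leq h_T/\varepsilon^2$ on $R$ for all $T$, and that the contact set contains $d$ affinely independent points. So $\dim R=d-1$, and $a$ is an extreme minorant that determines all the faces $F_T$.

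One value of $\varepsilon$ serves all $(b^m-2)^{\lfloor d/2\rfloor}$ choices. By Lemmas~\ref{gadget} and~\ref{minorants}, there is a $d$-dimensional polytope with $\mathcal O(b)$ facets in which removing one vertex yields at least that many facets. Taking $b$ proportional to $f$ completes the proof.
\end{proof}

\subsection{Extension complexity}

The closest earlier result concerns one particular polytope. Conforti, Kaibel, Walter, and Weltge \cite{CKWW} remove the origin from the subgraph polytope of $K_r$, which has $\Theta(r^2)$ facets and coordinates. They show that the result has the same extension complexity as the spanning tree polytope, up to an additive $\mathcal O(r^2)$, and ask whether disjunctive programming is optimal for it. Together with the near-cubic lower bound for spanning trees announced in \cite{ST}, this gives extension complexity about $f^{3/2}$ for $|X|=1$. In another direction, Balas' formulation for the union of two polytopes is known to be optimal in its number of variables \cite{CDF}.

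For one vertex, sharing already matches (\ref{upgen}) up to a constant. Given a polytope $H\subseteq[0,1]^e$ and a finite set $C$, define
$$W(H):=\Big\{(\lambda_c,y_c)_{c\in C}\ \Big|\ \sum_c\lambda_c=1,\ \ 0\leq y_c\leq\lambda_c\unit\ \ (c\in C),\ \ \sum_cy_c\in H\Big\}.$$
Each face $\lambda_c=1$ of $W(H)$ is a copy of $H$. Let $J(H)$ be the convex hull of these faces.

\begin{proposition}\label{square}
For each $n\geq3$, there are a polytope $P$ with at most $6n+2$ facets and a vertex $v$ such that $\xc(\forb(P,\{v\}))\geq n^2$.
\end{proposition}
\begin{proof}
A triangle has extension complexity $3$, and adding a vertex to a polygon raises this number by at most $2$, by Lemma~\ref{tools}(a). Polygons have unbounded extension complexity, because an extension with $j$ facets has at most $2^j$ vertices. So some polygon $H\subseteq[0,1]^2$ satisfies $n\leq\xc(H)\leq n+1$.

Take $|C|=n$. Substituting a bounded minimum extension of $H$ into $W(H)$ gives a polytope $R$ described by at most $5n+1$ inequalities. With $G_1=\{1-\lambda_c\mid c\in C\}$, we obtain a facial disjunctive set of size at most $6n+1$ whose convex hull projects onto $J(H)$.

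If $\alpha^\top y\leq\beta$ defines a facet of $H$, then $\beta\lambda_c-\alpha^\top y_c$ is nonnegative on $J(H)$ and vanishes on all copies of $H$ but the $c$-th. Evaluating these functions at the vertices gives a block diagonal matrix whose $n$ blocks are slack matrices of $H$. Hence $\xc(J(H))\geq n\,\xc(H)\geq n^2$, and Theorem~\ref{converse} applies.
\end{proof}

For several vertices, we use a polytope of low dimension whose extension complexity is close to its number of vertices. Given integers $r\geq1$ and $p\geq2$, let $\mathcal S$ be the family of subsets of $\{1,\ldots,r\}$ with at most $2\lfloor r/p\rfloor+2$ elements, and let
$$\mom(r,p):=\conv\Big\{\Big(\prod_{j\in S}b_j\Big)_{S\in\mathcal S}\ \Big|\ b\in\{0,1\}^r\Big\}.$$
The next lemma is the argument of Kwan, Sauermann, and Zhao \cite[Section 3]{KSZ}, which rests on an intersection theorem of Sgall \cite{Sgall}. They take $p=\lceil\sqrt r\rceil$. We also need constant $p$, so we include a proof.

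\begin{lemma}\label{moment}
$\xc(\mom(r,p))\geq2^{r-2}/(2r+1)^{p-1}$.
\end{lemma}
\begin{proof}
For $0\leq j<p$, let $\omega(r,j)$ be the maximum of $|A||B|$ over all $A,B\subseteq\{0,1\}^r$ such that, for each $b\in B$, the numbers $a^\top b$ with $a\in A$ lie in at most $j$ residue classes modulo $p$. We first show that $\omega(r,j)\leq2^r(2r+1)^j$. This is clear if $r=0$ or $j=0$.

Otherwise, split $A$ and $B$ by the last coordinate into $A_0,A_1,B_0,B_1\subseteq\{0,1\}^{r-1}$, and put $U:=B_0\cup B_1$ and $V:=B_0\cap B_1$. Then $|A_i||U|\leq\omega(r-1,j)$ for $i=0,1$. For $b\in V$, let $L_i$ be the set of residues of $a^\top b$ for $a\in A_i$. Both $L_0\cup L_1$ and $L_0\cup(L_1+1)$ have at most $j$ elements. If $|L_0|=|L_1|=j$, then $L_1=L_1+1$, which is impossible for $0<j<p$. So $V=V_0\cup V_1$ with $|A_i||V_i|\leq\omega(r-1,j-1)$. Since $|B|=|U|+|V|$ and $|U|\geq|V|$,
$$|A||B|\leq2\max_i|A_i|\,|U|+2\min_i|A_i|\,|V|\leq2\omega(r-1,j)+4\omega(r-1,j-1),$$
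and the bound on $\omega$ follows by induction.

For $a\in\{0,1\}^r$, the polynomial $\prod_{i=0}^{\lfloor r/p\rfloor}(a^\top b-ip)^2$ in $b$ defines a nonnegative affine function on $\mom(r,p)$. The resulting $2^r\times2^r$ matrix is positive exactly where $p$ does not divide $a^\top b$. Varying $a_r$ and $b_r$ alone shows that at least a quarter of the entries are positive. Each term in a nonnegative rank-one decomposition covers at most $\omega(r,p-1)$ of them. Lemma~\ref{tools}(b) gives the result.
\end{proof}

\begin{theorem}\label{xck}
For each $k\geq1$, there is a constant $c_k$ such that the following holds for all large $f$. There are a polytope $P$ with at most $f$ facets and a set $X$ of $k$ vertices with
$$\xc(\forb(P,X))\geq f^{k+1}/(\log f)^{c_k}.$$
\end{theorem}
\begin{proof}
Let $h$ be the largest integer with $(k+2)2^h\leq f$, and put $r:=(k+1)h$. Fix $p>4$ so large that the binary entropy of $2/p$ is less than $1/(k+1)$. The entropy bound on binomial sums then gives $(r+3)|\mathcal S|=o(2^h)$.

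Split the $r$ bits into $k+1$ blocks of length $h$. The first $k$ blocks will be fixed by disjunctions, and the last one is represented by a simplex. Accordingly, take variables $y\in[0,1]^{kh}$, a probability vector $\nu$ indexed by the $2^h$ assignments $u$ to the last block, and $z\in\RR^{\mathcal S}$. For $S\in\mathcal S$, let $S':=S\cap\{1,\ldots,kh\}$ and $w_S:=\sum_u\nu_u\prod_{j\in S\setminus S'}u_j$. Let $R$ be the polytope obtained by imposing, for all $S\in\mathcal S$,
$$0\leq z_S\leq w_S,\qquad z_S\leq y_j\ \ (j\in S'),\qquad z_S\geq w_S-\sum_{j\in S'}(1-y_j).$$
For binary $y$, these constraints say exactly that $z_S=w_S\prod_{j\in S'}y_j$.

For $i=1,\ldots,k$, let $G_i$ consist of the $\ell_1$-distances from the $i$-th block of $y$ to the points of $\{0,1\}^h$. These functions are affine and nonnegative on $R$. The resulting facial disjunctive set $D$ consists of the points of $R$ with binary $y$, so $\conv(D)$ projects onto $\mom(r,p)$. Its size is at most
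$$2kh+2^h+(r+3)|\mathcal S|+k2^h<(k+2)2^h$$
for large $f$. Since $2^r=\Theta(f^{k+1})$ and $r=\mathcal O(\log f)$, Theorem~\ref{converse} and Lemma~\ref{moment} finish the proof.
\end{proof}

The construction also works when $k$ grows. Replace $\mathcal S$ by the sets of size at most two, each of which needs at most five inequalities. Then $\conv(D)$ projects onto the correlation polytope, whose extension complexity is at least $1.5^r$ \cite{KW}. Taking $h=\lfloor\frac12\log_2f\rfloor$ gives $\xc(\forb(P,X))\geq f^{k/4}$ for all large $f$ and all $k\leq f^{1/3}$.

\section{0-1 polytopes}\label{binary}

For the cube, Angulo \cite{Ang} shows that removing a fixed number of vertices keeps the extension complexity linear, whereas polynomially many can make it superlinear. For general 0-1 polytopes, the subgraph example of \cite{CKWW,ST} shows that one vertex can cost a factor of about $\sqrt n$. We now show that nearly the whole factor $n|X|$ in (\ref{upbin}) is needed.

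Lemma~\ref{gadget} does not produce 0-1 polytopes. Instead, we adapt the device in \cite[Theorem 18]{AADK} of enclosing a hard set between two easy layers of the cube. There the lower layer is exponentially large. Here it must be small, and the two layers must still absorb every fractional vertex of a cheap relaxation. The relaxation will be an image of $W(H)$, whose points decompose as follows.

\begin{definition}
A point of $W([0,1]^e)$ is spread if $\lambda_c\leq1-1/e$ for all $c\in C$.
\end{definition}

\begin{lemma}\label{peel}
Let $H\subseteq\RR^e$ be a 0-1 polytope, where $e\geq2$. Then $W(H)$ is contained in the convex hull of $J(H)$ and the spread points.
\end{lemma}
\begin{proof}
Let $(\lambda,y)\in W(H)$ be neither spread nor in $J(H)$. Then $\lambda_c=1-\varepsilon$ for some $c\in C$ and $0<\varepsilon<1/e$. Let $Y$ be a random vertex of $H$ with mean $\sum_{c'}y_{c'}$, defined on an atomless probability space. For each coordinate $j$, put $\delta_j:=\sum_{c'\neq c}y_{c',j}\in[0,\varepsilon]$. Then
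$$\Pr[Y_j=1]=y_{c,j}+\delta_j,\qquad \Pr[Y_j=0]=(\lambda_c-y_{c,j})+(\varepsilon-\delta_j).$$
Choose a subevent of $\{Y_j=1\}$ of probability $\delta_j$ and a subevent of $\{Y_j=0\}$ of probability $\varepsilon-\delta_j$. The union of these $2e$ events has probability at most $e\varepsilon$, so some event $A$ of probability $\theta:=1-e\varepsilon>0$ avoids all of them. The point $y':=\mathbb E[Y\mid A]$ belongs to $H$ and satisfies
$$\theta y'\leq y_c,\qquad\theta(\unit-y')\leq\lambda_c\unit-y_c.$$

Subtract from $(\lambda,y)$ the multiple $\theta$ of the point of $J(H)$ whose $c$-th block is $(1,y')$, and divide by $e\varepsilon$. By the two inequalities above, the result lies in $W([0,1]^e)$. Its weight on $c$ is $(e\varepsilon-\varepsilon)/(e\varepsilon)=1-1/e$, and every other weight is at most $1/e\leq1-1/e$. So it is spread.
\end{proof}

\begin{theorem}\label{xc01}
Fix an integer $\ell\geq0$, and let $X$ be the set of vectors in $\{0,1\}^n$ with at most $\ell$ ones. For infinitely many $n$, there is a 0-1 polytope $P\subseteq\RR^n$ with $X\subseteq\VV(P)$ such that
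$$\xc(P)=\mathcal O(n^{\ell+1})\qquad\text{and}\qquad\xc(\forb(P,X))\geq n^{2\ell+2-o(1)}.$$
In particular, $\xc(\forb(P,X))\geq n^{1-o(1)}\,|X|\,\xc(P)$.
\end{theorem}
\begin{proof}
Let $q=2^h$ be large, and let $C$ be the set of the $K:=q^{\ell+1}$ polynomials of degree at most $\ell$ over $\mathbb F_q$. Put $r:=2(\ell+1)h$ and $p:=\lceil\sqrt r\rceil$. Then $\mom(r,p)$ has $e:=|\mathcal S|=2^{\mathcal O(\sqrt r\log r)}=q^{o(1)}$ coordinates, and its extension complexity is at least $K^{2-o(1)}$ by Lemma~\ref{moment}.

Identify the assignments to the first $r/2$ bits with the elements $c\in C$, and denote assignments to the other $r/2$ bits by $u$. Every monomial factors over the two halves. So the vertices of $\mom(r,p)$ are the vectors $(\alpha_j(c)\beta_j(u))_{j=1}^e$, for suitable $\alpha(c),\beta(u)\in\{0,1\}^e$. Let $H$ be the convex hull of the vectors $\beta(u)$. Then $\xc(H)\leq K$, and so $\xc(W(H))\leq(2e+1)K$.

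We embed $W(H)$ in a cube by means of a Reed--Solomon code. Put $\rho:=(\ell+1)e+\ell$, which is at most $q$ for large $q$, and fix distinct $\xi_1,\ldots,\xi_\rho\in\mathbb F_q$. Let $n:=2\rho q=q^{1+o(1)}$, and index the coordinates of $\RR^n$ by $\{1,\ldots,\rho\}\times\mathbb F_q\times\{0,1\}$. Define a linear map $x=L(\lambda,y)$ by
$$x_{j,a,1}:=\sum_{c:\ c(\xi_j)=a}\alpha_j(c)\,y_{c,j},\qquad x_{j,a,0}:=\Big(\sum_{c:\ c(\xi_j)=a}\lambda_c\Big)-x_{j,a,1},$$
where $x_{j,a,1}:=0$ for $j>e$. On $W([0,1]^e)$, all these coordinates are nonnegative, and those with the same $j$ add up to $1$. Thus $L$ maps the vertices of $J(H)$ to a set $V$ of binary vectors with exactly $\rho$ ones. Let $U$ be the set of all binary vectors with at least $\rho+1$ ones, and define
$$P:=\conv(X\cup V\cup U).$$

Since $\ell<\rho$, we have $\forb(P,X)=\conv(V\cup U)$, and $\unit^\top x\geq\rho$ defines its face $\conv(V)$. The map $x\mapsto(\sum_ax_{j,a,1})_{j=1}^e$ sends this face onto $\mom(r,p)$. Hence $\xc(\forb(P,X))\geq K^{2-o(1)}=n^{2\ell+2-o(1)}$.

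To bound $\xc(P)$, we claim that $x=L(\lambda,y)$ lies in $\conv(X\cup U)$ whenever $(\lambda,y)$ is spread. Put $\eta:=1/(\rho+1-\ell)$, and note that $(\ell+1)\eta<1/e\leq1/2$. Let $z\in\{0,1\}^n$ indicate the coordinates of $x$ that exceed $1-\eta$. No two of them have the same index $j$. If $(j,a,i)$ is one of them, then the polynomials with $c(\xi_j)\neq a$ have total $\lambda$-weight less than $\eta$. If there were $\ell+1$ such coordinates, the unique polynomial interpolating them would have weight greater than $1-(\ell+1)\eta>1-1/e$. This is impossible for a spread point, so $z\in X$.

By the choice of $z$, the point $x':=(x-\eta z)/(1-\eta)$ lies in $[0,1]^n$. Moreover,
$$\unit^\top x'\geq\frac{\rho-\eta\ell}{1-\eta}=\rho+1.$$
Since $\conv(U)=\{x\in[0,1]^n\mid\unit^\top x\geq\rho+1\}$, the identity $x=\eta z+(1-\eta)x'$ proves the claim.

The claim and Lemma~\ref{peel} give $V\subseteq L(W(H))\subseteq P$. Therefore
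$$P=\conv\big(X\cup L(W(H))\cup U\big),$$
and Lemma~\ref{tools}(a) yields $\xc(P)\leq|X|+(2e+1)K+(2n+1)+3=\mathcal O(n^{\ell+1})$. The last assertion follows from $|X|=\Theta(n^\ell)$.
\end{proof}

For $\ell=0$, we obtain a 0-1 polytope with an extended formulation of linear size that needs $n^{2-o(1)}$ inequalities once the origin is removed.

\section{Applications}\label{app}

\subsection{$k$-best solutions}

When solutions are listed in order of cost, as in \cite[Section 4.1]{AADK}, the removed set is always the set of the $k$ best vertices for a linear objective. This restriction does not make $\forb(P,X)$ any simpler. In Lemma~\ref{gadget}, $X$ is the set of vertices minimizing $y_0$. In Theorem~\ref{xc01}, it consists of the $|X|$ vertices with the smallest values of $\unit^\top x$. So all lower bounds in Table~\ref{summary} hold for sets of best vertices.

\subsection{All-different and integral polytopes}

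Take $P$ and $X=\{v_1,\ldots,v_k\}$ from Theorem~\ref{xc01}, and let $P_0:=P$ and $P_i:=\{v_i\}$. The convex hull of the tuples in $\VV(P_0)\times\cdots\times\VV(P_k)$ with pairwise distinct entries is affinely isomorphic to $\forb(P,X)$. Thus an all-different constraint on $k+1$ binary vectors can multiply the extension complexity of a product of 0-1 polytopes by $kn^{1-o(1)}$.

Finally, \cite[Theorem 27]{AADK} gives a formulation of size $2n|X|(\xc(P)+1)$ for removing a list $X$ of integer points from a tractable box-integral polytope $P$. The polytopes of Theorem~\ref{xc01} have compact formulations with small integer coefficients. They are box-integral, because a 0-1 polytope meets an integral box in a face, and their integer points are their vertices. Hence that bound is also tight up to a factor $n^{o(1)}$.

\begin{thebibliography}{99}
\bibitem{AZ} N. Amenta and G. M. Ziegler, \emph{Deformed products and maximal shadows of polytopes}, Contemp. Math. \textbf{223} (1999), 57--90.
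\bibitem{Ang} G. Angulo, \emph{Polyhedral bounds for forbidden-vertices sets and no-good cut relaxations}, preprint, Optimization Online, July 2026.
\bibitem{AADK} G. Angulo, S. Ahmed, S. S. Dey, and V. Kaibel, \emph{Forbidden vertices}, Math. Oper. Res. \textbf{40} (2015), 350--360. Numbering as in arXiv:1309.2545.
\bibitem{ABS} D. Avis, D. Bremner, and R. Seidel, \emph{How good are convex hull algorithms?}, Comput. Geom. \textbf{7} (1997), 265--301.
\bibitem{Balas} E. Balas, \emph{Disjunctive programming}, Ann. Discrete Math. \textbf{5} (1979), 3--51.
\bibitem{CDF} M. Conforti, M. Di Summa, and Y. Faenza, \emph{Balas formulation for the union of polytopes is optimal}, arXiv:1711.00891.
\bibitem{CKWW} M. Conforti, V. Kaibel, M. Walter, and S. Weltge, \emph{Subgraph polytopes and independence polytopes of count matroids}, arXiv:1502.02817.
\bibitem{KW} V. Kaibel and S. Weltge, \emph{A short proof that the extension complexity of the correlation polytope grows exponentially}, Discrete Comput. Geom. \textbf{53} (2015), 397--401.
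\bibitem{KSZ} M. Kwan, L. Sauermann, and Y. Zhao, \emph{Extension complexity of low-dimensional polytopes}, arXiv:2006.08836.
\bibitem{McM} P. McMullen, \emph{The maximum numbers of faces of a convex polytope}, Mathematika \textbf{17} (1970), 179--184.
\bibitem{Rag} M. Raghavachari, \emph{On connections between zero-one integer programming and concave programming under linear constraints}, Oper. Res. \textbf{17} (1969), 680--684.
\bibitem{Sgall} J. Sgall, \emph{Bounds on pairs of families with restricted intersections}, Combinatorica \textbf{19} (1999), 555--566.
\bibitem{Yan} M. Yannakakis, \emph{Expressing combinatorial optimization problems by linear programs}, J. Comput. System Sci. \textbf{43} (1991), 441--466.
\bibitem{Yar} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks \textbf{94} (2017), 103--114.
\bibitem{ST} \emph{A near-cubic lower bound on the extension complexity of the spanning tree polytope}, preprint, arXiv:2612.14834, December 2026.
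\end{thebibliography}

\end{document}
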